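\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\def\Enn{{\mathbb{N}}}
\def\Zee{{\mathbb{Z}}}
\DeclareMathOperator{\Ex}{\mathbf{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Carries and States of the $k$-bonacci Adder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask what becomes of the Tribonacci addition automaton when the
Tribonacci numbers are replaced by the $k$-bonacci numbers and $k$ tends
to infinity. We show that the minimal adder has $2^{\Theta(k)}$ states.
We also find how far a carry can travel to the right: if $\beta$ is the
$k$-bonacci constant, then the largest number of fractional digits in a
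sum of two $\beta$-integers is $k^3/16+O(k^2)$. The same method places
the optimal balance constant of the $k$-bonacci word between $k/3-O(1)$
and $3k/8+O(1)$, improving an upper bound of about $0.58k$ due to
B\v{r}inda, Pelantov\'a, and Turek.
\end{abstract}

\section{Adders}
\label{intro}

Decision procedures for automatic sequences depend on an {\it adder}: a
finite automaton that reads representations of $x$, $y$, and $z$ in
parallel and accepts when $x+y=z$. Adders exist for Pisot numeration
systems \cite{Frougny}, and there are general methods for constructing
them \cite{CCDO}. Mousavi and Shallit \cite{MS} wrote down the adder for
Tribonacci representation and used it to prove many properties of the
Tribonacci word. It has $44$ states, and $149$ when the inputs are
required to be canonical.

Tribonacci representation is the case $k=3$ of $k$-bonacci
representation, in which each place value is the sum of the previous $k$.
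As $k$ grows, the place values look more and more like the powers of $2$,
for which addition needs only a one-bit carry. So how complicated is
$k$-bonacci addition when $k$ is large? We answer this question for two
measures of complexity. Precise definitions are in Section~\ref{rep}.
All asymptotic notation refers to $k\to\infty$, with absolute implied
constants.

The first measure is the distance that a carry can travel toward the less
significant digits. Let $\beta>1$ be the real zero of
$X^k-X^{k-1}-\cdots-1$. A {\it $\beta$-integer} is a non-negative number
whose greedy expansion in base $\beta$ has no fractional part. Let $L(k)$
be the largest number of fractional digits in the expansion of $x+y$ or
$|x-y|$, over all $\beta$-integers $x$ and $y$. This quantity is usually
written $L_\oplus(\beta)$. It is known that $L(2)=2$ \cite{BFGK}, and
Bernat \cite{Bernat} proved that $L(3)=5$. Guimond, Mas\'akov\'a, and
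Pelantov\'a \cite{GMP} showed how to bound $L_\oplus$ for a given base
using its algebraic conjugates, and $L_\oplus$ enters the block length of
the parallel addition algorithms in \cite{FHPS}. We know of no earlier
work on the growth of $L(k)$.

\begin{theorem}
We have $L(k)=k^3/16+O(k^2)$. The same estimate holds if only sums are
considered.
\label{frac}
\end{theorem}

The second measure is the number of states. The state complexity of
arithmetic has been studied with the numeration system held fixed; see
\cite{MRS} for the Fibonacci case. Here the system itself varies.

\begin{theorem}
The minimal deterministic $k$-bonacci adder, reading the most significant
digit first, has $\Omega(3^k/k^5)$ and $O(k^8\,27^k)$ states. This holds
whether or not the inputs are required to be canonical.
\label{states}
\end{theorem}

The carries also count letters in the $k$-bonacci word. Let $B(k)$ be the
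least integer such that, in any two factors of this word having the same
length, the numbers of occurrences of each letter differ by at most
$B(k)$. Richomme, Saari, and Zamboni \cite{RSZ} proved that $B(3)=2$.
B\v{r}inda, Pelantov\'a, and Turek \cite{BPT} proved that
$B(k)\le\lfloor\kappa k\rfloor+12$, where $\kappa\approx0.58$; their
explicit lower bound for general $k\ge4$ is $3$. We improve both bounds
for large $k$.

\begin{theorem}
We have $2\lfloor (k-2)/6\rfloor\le B(k)\le 3k/8+O(1)$.
\label{balance}
\end{theorem}

Our starting point is the familiar identity
$2\beta^i=\beta^{i+1}+\beta^{i-k}$. It lets two units in one position
move to two other positions, like the toppling rule in the directed
sandpile of Dhar and Ramaswamy \cite{DR}. As a result, the partial sums
of the carries satisfy a discrete heat equation. We bound its solutions
by comparing two points that move in opposite directions. This idea is
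borrowed from the reflection coupling of Lindvall and Rogers \cite{LR}
and from the two-point maximum principle, as used by Andrews and
Clutterbuck \cite{AC}. To reach the sharp constant $1/16$ we combine it
with the fact that carries are integers. None of the proofs relies on
machine computation.

\section{$k$-bonacci representation}
\label{rep}

Put $U_i=2^i$ for $0\le i<k$, and $U_i=U_{i-1}+\cdots+U_{i-k}$ for
$i\ge k$. A binary word $x=e_1\cdots e_j$ represents the integer
$[x]=\sum_i e_iU_{j-i}$. We call $x$ {\it canonical} if it does not
contain $1^k$; leading zeros are allowed. Every non-negative integer has
a canonical representation. The {\it unrestricted adder} accepts the
triples $(x,y,z)$ of binary words of equal length with $[x]+[y]=[z]$. The
{\it canonical adder} accepts those in which all three words are also
canonical.

We use the following standard facts about $\beta$. The polynomial
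$X^k-X^{k-1}-\cdots-1$ is irreducible \cite{Brauer}. A finite binary
string with a radix point is the greedy $\beta$-expansion of its value if
and only if it does not contain $1^k$, and greedy expansions are ordered
lexicographically \cite{Parry}. Finally, every non-negative element of
$\Zee[\beta]=\Zee[\beta^{-1}]$ has a finite greedy expansion \cite{FS}.

We number positions from left to right, so that position $n$ has weight
$\beta^{-n}$ and the fractional positions are $n\ge1$. A {\it digit
sequence} is a finitely supported map $d:\Zee\to\Zee$. The main example
is the digitwise difference $z-x-y$ arising from an addition. The
{\it carries} $c(n)$ and {\it heights} $h(n)$ of $d$ vanish far to the
left, and are defined by
\begin{equation}
c(n+1)=c(n)+c(n-1)+\cdots+c(n-k+1)+d(n),\qquad
h(n)=\sum_{j\le n}c(j).
\label{carry}
\end{equation}
In terms of heights, the recurrence reads
\begin{equation}
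h(n+1)+h(n-k)-2h(n)=d(n).
\label{heat}
\end{equation}
We say that $d$ is {\it null} if $\sum_n d(n)\beta^{-n}=0$.

\begin{lemma}
A digit sequence is null if and only if its carries are finitely
supported, that is, if and only if its heights are eventually constant.
\label{null}
\end{lemma}

\begin{proof}
By \eqref{carry} we have
$(1-X-\cdots-X^k)\sum_n c(n)X^n=X\sum_n d(n)X^n$. So $c$ is finitely
supported exactly when $1-X-\cdots-X^k$ divides the Laurent polynomial on
the right. This divisor is irreducible and has $1/\beta$ as a zero.
\end{proof}

The {\it window} of $d$ at position $n$ is
$$V_n=(c(n+1),c(n),\ldots,c(n-k+2))\in\Zee^k.$$
It depends linearly on the digits in positions $\le n$, and is obtained
from $V_{n-1}$ by the rule
\begin{equation}
(v_0,\ldots,v_{k-1})\ \longmapsto\
(v_0+\cdots+v_{k-1}+d(n),\ v_0,\ldots,v_{k-2}).
\label{rule}
\end{equation}
For each fixed digit this map is injective.

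The {\it $k$-bonacci word} $\bf T$ is the fixed point of the morphism
$\varphi$ that sends $i$ to the two-letter word $0\,(i+1)$ for
$0\le i<k-1$, and sends $k-1$ to $0$. We have $|\varphi^i(0)|=U_i$, and
$\bf T$ has $(k-1)n+1$ factors of length $n$ (see, e.g., \cite{DJP}).
Write $\psi(n)=(\psi_0(n),\ldots,\psi_{k-1}(n))$ for the Parikh vector of
${\bf T}[0..n-1]$. The next lemma is known; compare \cite[\S6]{MS} and
\cite[Lemma 2.2]{BPT}.

\begin{lemma}
The window reached after reading a binary word $x$ is $\psi([x])$.
\label{parikh}
\end{lemma}

\begin{proof}
Put $\pi(\epsilon)=\epsilon$ and $\pi(xe)=\varphi(\pi(x))0^e$ for
$e\in\{0,1\}$. The image of every letter begins with $0$, so by induction
$\pi(x)$ is a prefix of $\bf T$. Its length is $[x]$, and its Parikh
vector obeys the rule \eqref{rule}.
\end{proof}

By the window of an input $(x,y,z)$ we mean the window reached after
reading the digitwise difference $z-x-y$. By linearity it equals
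$\psi([z])-\psi([x])-\psi([y])$, so its entries sum to $[z]-[x]-[y]$.

\section{Bounds on the carries}
\label{bounds}

Throughout this section, $d$ is a null sequence with values in $[-2,2]$,
any two of which differ by at most $R$, where $R\in\{3,4\}$. We put
$\theta=R-1$. The heights are bounded by Lemma~\ref{null}, so for
$\ell\ge0$ we may define
$$\omega(\ell)=\max_n\ |h(n+(k+1)\ell)-h(n)|.$$
The triangle inequality gives $\omega(\ell)\le\ell\,\omega(1)$.

\subsection{Reflection}

\begin{lemma}
Let $M\ge1$ and $\rho$ be integers, and put
$P(\ell)=\rho\ell-\theta\ell(\ell-1)/2$. If $\omega(M)\le P(M)$, then
$\omega(\ell)\le P(\ell)$ for $0\le\ell\le M$.
\label{reflect}
\end{lemma}

\begin{proof}
By concavity, $P\ge0$ on $[0,M]$. Suppose that $|h(m)-h(n)|>P(\ell)$ for
some pair $(n,m)$ with $m-n=(k+1)\ell$ and $0\le\ell\le M$. Since $h$
vanishes far to the left, we can choose such a pair with $n+m$ minimal.
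Clearly $0<\ell<M$. Subtracting two instances of \eqref{heat} gives
$$2\bigl(h(m)-h(n)\bigr)=\bigl(h(m+1)-h(n-k)\bigr)
+\bigl(h(m-k)-h(n+1)\bigr)+d(n)-d(m).$$
The pairs $(n-k,m+1)$ and $(n+1,m-k)$ have gaps $(k+1)(\ell+1)$ and
$(k+1)(\ell-1)$, and both have sum $n+m-k+1<n+m$. By minimality,
$$2|h(m)-h(n)|\le P(\ell+1)+P(\ell-1)+R=2P(\ell)+1.$$
Since $h$ and $P$ take integer values, we get $|h(m)-h(n)|\le P(\ell)$, a
contradiction.
\end{proof}

\begin{remark}
The rounding in the last line matters. Without it we would need
$\theta=R$, and the upper bounds in Theorems~\ref{frac}
and~\ref{balance} would have the constants $3/32$ and $1/2$.
\end{remark}

\subsection{The size of the carries and heights}

\begin{proposition}
For all integers $m,n$ with $|m-n|\le k$ we have
\begin{itemize}
\item[(a)] $|c(n)|\le\theta k/8+O(1)$;
\item[(b)] $|h(m)-h(n)|\le\theta k^2/32+O(k)$.
\end{itemize}
\label{size}
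\end{proposition}

\begin{proof}
By \eqref{heat}, the height $h(n)$ is within $1$ of the average of
$h(n+1)$ and $h(n-k)$. Let $X_j$ be the number of heads in $j$ tosses of
a fair coin. Iterating $j$ times, we get
\begin{equation}
\bigl|\,h(n)-\Ex h\bigl(n+j-(k+1)X_j\bigr)\bigr|\le j.
\label{walk}
\end{equation}

Take $M=\lfloor3k/8\rfloor$, and let $\rho$ be the least integer for
which the polynomial $P$ of Lemma~\ref{reflect} satisfies
$P(M)\ge\omega(M)$. Then $\omega\le P$ on $[0,M]$. In particular
$\rho=P(1)\ge\omega(1)\ge0$, and so $\omega(\ell)\le\rho\ell$ for every
$\ell$. By minimality, $P(M)-M<\omega(M)$.

We first bound $\rho$. Apply \eqref{walk} at the point $n+(k+1)M$ with
$j=k+1$, subtract $h(n)$, and maximize over $n$. Writing
$Y=X_{k+1}-1-M$, we obtain
\begin{equation}
P(M)-M<\omega(M)\le\Ex\omega(|Y|)+k+1.
\label{wrap}
\end{equation}
The variable $Y$ has mean $k/8+O(1)$ and variance $(k+1)/4$, and
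$|Y|\le k+1$. By Chebyshev's inequality, the event
$\mathcal{E}=\{0\le Y\le M\}$ fails with probability $O(1/k)$. Hence
$$\Ex\omega(|Y|)\le\rho\Ex|Y|-\frac\theta2\Ex\bigl(Y(Y-1)
{\bf 1}_{\mathcal E}\bigr)
=\rho\Bigl(\frac k8+O(1)\Bigr)-\frac{\theta k^2}{128}+O(k).$$
On the other hand,
$$P(M)=\rho\Bigl(\frac{3k}8+O(1)\Bigr)-\frac{9\theta k^2}{128}+O(k).$$
Substituting into \eqref{wrap} gives
$\rho\,(k/4-O(1))\le\theta k^2/16+O(k)$, and therefore
$$\rho\le\theta k/4+O(1).$$

(a) Equation \eqref{heat} can be written as
$2c(n+1)=h(n+1)-h(n-k)+d(n)$. So
$2|c(n+1)|\le\omega(1)+2\le\rho+2$.

(b) We may assume $n<m$. Let $j$ be the smaller of $m-n$ and
$k+1-(m-n)$, so that $j\le(k+1)/2$. Apply \eqref{walk} at $n$ in the
first case, and at $m$ in the second. This gives
$$|h(m)-h(n)|\le\Ex\omega(Z)+j,$$
where $Z=X_j$ or $Z=|X_j-1|$, respectively. Since $\Ex X_j\le(k+1)/4$,
the event $Z>M$ has probability $O(1/k)$, and on this event
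$\omega(Z)\le\rho Z=O(k^2)$. When $Z\le M$ we have
$$\omega(Z)\le P(Z)\le\frac{(\rho+\theta/2)^2}{2\theta}
\le\frac{\theta k^2}{32}+O(k).$$
Taking expectations completes the proof.
\end{proof}

\subsection{Second differences}

Proposition~\ref{size} still allows $k^{O(k)}$ different windows. To cut
this down we show that the second differences of the carries are bounded
independently of $k$.

\begin{proposition}
For all $n$ we have $|c(n+2)-2c(n+1)+c(n)|<4.6R$. In particular, this
quantity is at most $13$ when $R=3$.
\label{smooth}
\end{proposition}

\begin{proof}
We work with operators on bounded sequences, with the supremum norm. Let
$S$ be the shift, $(Sv)(n)=v(n+1)$, and put $\nabla=S-1$ and
$G=(2-S)^{-1}=\sum_{j\ge0}2^{-j-1}S^j$. We must bound $\|\nabla^3h\|$.

For $b\ge1$, the coefficient of $S^j$ in $G^b$ is
$\binom{j+b-1}{j}2^{-j-b}$. These coefficients are unimodal in $j$, with
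a maximum at $j=b-1$. So the absolute values of the coefficients of
$\nabla G^b$ sum to twice this maximum, and
$$\|\nabla G^b\|\le a_{b-1},\qquad\text{where }
a_m=\binom{2m}{m}4^{-m}.$$
The sequence $(a_m)$ is decreasing, with $a_0=1$, $a_1=1/2$, and
$a_m\le(\pi m)^{-1/2}$ for $m\ge1$. Also $\|\nabla\|\le2$. Factor
$\nabla^3G^b$ as $(\nabla G^{b_1})(\nabla G^{b_2})(\nabla G^{b_3})$, with
the $b_i$ as equal as possible. Treating $b=1,\ldots,5$ separately, we
get
$$\sum_{b\ge1}\|\nabla^3G^b\|\le4+2+1+\frac12+\frac14+3\sum_{m\ge1}a_m^3
\le7.75+\frac{3\,\zeta(3/2)}{\pi^{3/2}}<9.2.$$

Now \eqref{heat} says that $h=GS^{-k}h-Gd$. Iterate this identity and
apply $\nabla^3$. Since $h$ is bounded and $\|\nabla^3G^b\|\to0$, we find
$$\nabla^3h=-\sum_{b\ge1}\nabla^3G^bS^{-k(b-1)}d.$$
The right-hand side does not change if we add a constant to $d$, and a
suitable constant makes $\|d\|\le R/2$.
\end{proof}

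\section{Additions with prescribed carries}
\label{build}

For the lower bounds we work backwards, choosing the heights first and
reading off the digits from \eqref{heat}. We assume $k\ge6$ and cut the
positions into {\it rows} of length $K=k-1$.

A {\it profile} is a function $w:\Zee\to\Enn$ supported in $[2,k-3]$. Its
{\it slopes} are $\sigma(a)=w(a+1)-w(a)$, and we write
$\Delta w(a)=\sigma(a)-\sigma(a-1)$. A {\it descent} of length $N$ from
$w$ is a sequence of profiles $w=w_0,w_1,\ldots,w_N=0$ in which each
$w_{t-1}-w_t$ is the indicator function of a nonempty interval $I_t$.

Given a descent, put $w_t=0$ for $t>N$ and $w_{-t}=w_t$ for $t>0$. Define
$$h(Kt+a)=w_t(a)\qquad(t\in\Zee,\ 0\le a<K),$$
and define $d$ by \eqref{heat}. We call $d$ the digit sequence of the
descent. Its heights are $h$, so it is null by Lemma~\ref{null}. Because
profiles vanish near the ends of a row, we have $d(Kt)=0$ and
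$$d(Kt+a)=w_t(a+1)+w_{t-1}(a-1)-2w_t(a)
=\Delta w_t(a)+(w_{t-1}-w_t)(a-1)$$
for $0\le a<K$. Thus the rows $t>N$ are zero, and
\begin{align}
d(Kt+a)&\in\{\Delta w_t(a)-1,\ \Delta w_t(a)\} &&\text{for } t\le0;
\label{up}\\
d(Kt+a)&=\Delta w_t(a)+{\bf 1}_{I_t}(a-1) &&\text{for } 1\le t\le N.
\label{down}
\end{align}
The window $V_{K-1}$ at the end of row $0$ is the list of slopes
$\sigma(K-1),\ldots,\sigma(-1)$ of $w$. So it determines $w$, and its
entries sum to $0$.

If all the digits lie in $[-2,1]$, then $d=z-x-y$, where $z$, $x$, and
$y$ are the indicator functions of $d=1$, $d\le-1$, and $d=-2$. These
binary sequences vanish at every multiple of $K$, so none contains $1^k$.
We call $(x,y,z)$ the {\it addition} of the descent.

\begin{lemma}
Let $b\in\{1,2\}$, and let $w$ be a profile with $-1\le\Delta w\le b$.
Then there is a descent from $w$ whose digits in the rows $t\le0$ lie in
$[-2,b]$. If $b=1$, then all of its digits lie in $[-2,1]$.
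\label{peel}
\end{lemma}

\begin{proof}
If $w\ne0$, then $\Delta w=-1$ at the last maximum of $w$. Let $I=[p,q]$
be a maximal interval on which $\Delta w=-1$. On $I$ we have
$2w(a)=w(a-1)+w(a+1)+1>0$, so $w'=w-{\bf 1}_I$ is a profile.

At $p-1$ and $q+1$ we have $\Delta w\ge0$ and $\Delta w'=\Delta w-1$. At
$p$ and $q$, the value of $\Delta w'$ is $0$ if $p<q$, and $1$ if $p=q$.
Elsewhere $\Delta w'=\Delta w$. Hence $-1\le\Delta w'\le b$, and we can
repeat the step until we reach $0$. The first claim now follows from
\eqref{up}. If $b=1$, then $\Delta w'\le0$ on $[p+1,q+1]$, so the digits
in \eqref{down} lie in $[-1,1]$.
\end{proof}

Next we find a long descent in which $x$ and $y$ have no digits after row
$0$.

\begin{lemma}
Let $r=\lfloor(k-2)/4\rfloor$. There is a descent of length $r^2$ whose
digits lie in $[-2,1]$, and whose digits in the rows $t\ge1$ lie in
$\{0,1\}$.
\label{tent}
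\end{lemma}

\begin{proof}
Given $\tau:\{0,\ldots,2r\}\to\Enn$ with $\tau(0)=\tau(2r)=0$, consider
the slopes
$$\sigma(j)=\tau(j),\qquad\sigma(2r+j)=-\tau(j)\qquad(0\le j\le2r),$$
with $\sigma=0$ elsewhere. They define a profile supported in $[2,4r-1]$.
Start with $\tau(j)=\min(j,2r-j)$, whose sum is $r^2$. At each step,
subtract $1$ from $\tau$ at the leftmost position $i$ where it attains
its maximum $s$. This lowers the profile by $1$ on $I=[i+1,2r+i]$, so we
get a descent of length $r^2$.

By induction, at each step we have $s\le i\le2r-s$, and after the step
$$\tau(j)=\begin{cases}\min(j,s-1),&\text{if } j\le i;\\
\min(2r-j,s),&\text{if } j>i.\end{cases}$$
In particular $\tau(i)=s-1$ and $\tau(i+1)\in\{s-1,s\}$. So consecutive
values of $\tau$ differ by at most $1$, and $\tau$ is nondecreasing on
$[0,i+1]$ and nonincreasing on $[i+1,2r]$. The new profile $w'$ therefore
has $\Delta w'(a)\in\{-1,0\}$ for $i+2\le a\le2r+i+1$, which is exactly
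when $a-1\in I$. For all other $a$ it has $\Delta w'(a)\in\{0,1\}$. The
initial profile also satisfies $|\Delta w|\le1$. Now apply \eqref{up} and
\eqref{down}.
\end{proof}

\begin{example}
For $k=6$ and $r=1$, a shift of this addition is
$11+1=100.000011$ in base $\beta$.
\end{example}

\section{Fractional digits}

\begin{proof}[Proof of Theorem~\ref{frac}]
For the lower bound, take the addition $(x,y,z)$ from Lemma~\ref{tent},
and place the radix point between rows $0$ and $1$. Then $x$ and $y$ are
$\beta$-integers, and $z$ is the greedy expansion of their sum. By
\eqref{down}, row $r^2$ contains a nonzero digit. So the number of
fractional digits is greater than
$$(k-1)(r^2-1)=k^3/16-O(k^2).$$

For the upper bound, let $x\ge y$ be $\beta$-integers, and let $z$ be the
greedy expansion of $x+y$ or $x-y$. Let $d$ be $z-x-y$ or $z-x+y$
accordingly, taken digit by digit. Then $d$ is null, and
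Section~\ref{bounds} applies with $R=3$. In the positions $n\ge1$ the
sequence $d$ agrees with $z$, so there it is binary and avoids $1^k$. Let
$H$ be the eventual value of $h$.

We claim that for every $N\ge1$, at least one of
$h(N-k),\ldots,h(N-1)$ is at most $H$. Suppose not. Let $\mu\le H$ be the
minimum of $h$ on $[N,\infty)$, and let $n\ge N$ be the first position
where it is attained. Then $h(n-k),\ldots,h(n-1)$ all exceed $\mu$. By
\eqref{heat},
$$1\ge d(n)=\bigl(h(n+1)-\mu\bigr)+\bigl(h(n-k)-\mu\bigr),$$
which forces $d(n)=1$ and $h(n+1)=\mu$. The same argument applies in turn
at $n+1,\ldots,n+k-1$. So $z$ contains $1^k$, and this contradiction
proves the claim.

Let $A$ be the maximum of $h(n)-H$ over $n\ge1-k$. The claim with
$N=n+k$, together with Proposition~\ref{size}(b), gives
$$A\le k^2/16+O(k).$$

It remains to show that $z$ has at most $kA$ fractional digits. We may
assume that it has at least one. Let $n_1$ be the last position with
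$h(n_1)\ne H$. By \eqref{heat}, the last nonzero digit of $d$ is in
position $n_1+k$, and it equals $h(n_1)-H$. So $z$ has exactly $n_1+k$
fractional digits, $h(n_1)=H+1$, and $A\ge1$.

For $2\le i\le A$, let $n_i$ be the last position where $h\ge H+i$. All
the $n_i$ are at least $1-k$. If $1\le i\le A$ and $n_i\ge1$, then
$d(n_i)\ge0$, and so
$$h(n_i-k)\ge2h(n_i)-h(n_i+1)\ge2(H+i)-(H+i-1)=H+i+1.$$
In that case $i<A$ and $n_{i+1}\ge n_i-k$. The last inequality also holds
trivially if $i<A$ and $n_i\le0$. Therefore $n_A\le0$ and
$n_1\le(A-1)k$, as required.
\end{proof}

\section{Enumeration of states}

We now turn to Theorem~\ref{states}. For the lower bound we need many
profiles.

\begin{lemma}
There are $\Omega(3^k/k^5)$ profiles $w$ with $|\Delta w|\le1$.
\label{many}
\end{lemma}

\begin{proof}
Let $q=\lfloor(k-3)/2\rfloor$. Consider the integer sequences
$\sigma(0),\ldots,\sigma(q)$ that begin and end with $0$ and have steps
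in $\{-1,0,1\}$. Since the central trinomial coefficient is the largest,
there are at least $3^q/(2q+1)$ of them. Their sums lie in $[-q^2,q^2]$.
By the Cauchy--Schwarz inequality, there are $\Omega(3^{2q}/q^4)$ ordered
pairs of such sequences with equal sums.

Join the first sequence of a pair to the negative of the second, and
extend with period $2q$. The result is the slope sequence of a unique
$2q$-periodic function $v:\Zee\to\Enn$ with minimum $0$, and
$|\Delta v|\le1$. Translate $v$ so that $v(1)=0$. Let $w$ agree with $v$
on $[1,2q+1]$ and vanish elsewhere. Then $w$ is a profile. We have
$0\le\Delta w(1)=v(2)\le\Delta v(1)\le1$, and similarly at $2q+1$, so
$|\Delta w|\le1$. Each $w$ comes from at most $2q$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{states}]
For each profile $w$ with $|\Delta w|\le1$, take the addition given by
Lemma~\ref{peel}. Regard it as an input word $F_wG_w$, where $F_w$ ends
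with row $0$ and $G_w$ is long enough to bring the window to zero. Write
$\bf 0$ for the input symbol $(0,0,0)$. Both adders accept
$F_wG_w{\bf 0}^j$ for all $j\ge0$.

Suppose that $F_w$ and $F_{w'}$ lead to the same state of either adder.
Then $F_{w'}G_w{\bf 0}^j$ is accepted for all $j$, so the window of each
of these inputs has sum $0$. By \eqref{rule}, the window of
$F_{w'}G_w{\bf 0}^k$ is zero. So is that of $F_wG_w{\bf 0}^k$. Since
\eqref{rule} is injective, $F_w$ and $F_{w'}$ have the same window, and
hence $w=w'$. The lower bound now follows from Lemma~\ref{many}.

For the upper bound, call a window {\it live} if it is the window of a
prefix of an input accepted by the unrestricted adder. The window of an
input determines whether that adder accepts it, and also determines the
next window from the next symbol. So the live windows and one dead state
form an unrestricted adder. Recording the current run of $1$'s on each
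track gives a canonical adder at most $k^3$ times as large. It therefore
suffices to show that there are $O(k^5\,27^k)$ live windows.

Suppose $[x]+[y]=[z]$. The sequence $z-x-y$ need not be null, so we
compare it with one that is. Read $x$ and $y$ in base $\beta$, take the
greedy expansion of their sum, and subtract $x$ and $y$ from it digit by
digit. This gives a null sequence $d$ with values in $[-2,1]$, having
carries $c$ and windows $V_n$. Let the word $\tilde z$ be the integer
part of that greedy expansion, and pad all words with leading zeros to a
common length. Summing the entries of $V_0$ and using
Proposition~\ref{size}(a), we get
$$[\tilde z]-[z]=[\tilde z]-[x]-[y]=c(2)-d(1)=O(k).$$

Let a prime denote deletion of the last $j$ digits. We claim that
$[\tilde z']-[z']=O(k)$ as well, uniformly in $j$. We may assume $j\ge1$.
With $\pi$ as in the proof of Lemma~\ref{parikh}, we have
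$$0\le[z]-|\varphi^j(\pi(z'))|\le U_0+\cdots+U_{j-1}\le3U_{j-1},$$
because $U_{i+1}\ge3U_i/2$ for all $i$. The same holds for $\tilde z$.
One of $\pi(z')$ and $\pi(\tilde z')$ is a prefix of the other, and the
image of each letter under $\varphi^j$ has length at least $U_{j-1}$.
Hence
$$\bigl|[\tilde z]-[z]\bigr|\ge
\Bigl(\bigl|[\tilde z']-[z']\bigr|-3\Bigr)U_{j-1},$$
which proves the claim.

By Lemma~\ref{parikh}, the window of the prefix $(x',y',z')$ is
$$V_{-j}+\bigl(\psi([z'])-\psi([\tilde z'])\bigr).$$
The vector $V_{-j}$ is determined by two consecutive entries and $k-2$
second differences. By Propositions~\ref{size}(a) and~\ref{smooth}, it
has $O(k^2\,27^k)$ possible values. The other term is, up to sign, the
Parikh vector of a factor of $\bf T$ of length $O(k)$, and there are
$O(k^3)$ such factors. So there are $O(k^5\,27^k)$ live windows.
\end{proof}

\section{Abelian properties}

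Two factors of $\bf T$ of equal length have four endpoints, so comparing
them leads to digits in $[-2,2]$. This is why we allowed $R=4$ in
Section~\ref{bounds}.

\begin{proof}[Proof of Theorem~\ref{balance}]
Let $r=\lfloor(k-2)/6\rfloor$. For the lower bound we may assume $r\ge1$.
Consider the slopes
$$\sigma(a)=\begin{cases}2a,&\text{if } 0\le a\le r;\\
3r-a,&\text{if } r\le a\le5r;\\
2(a-6r),&\text{if } 5r\le a\le6r,\end{cases}$$
with $\sigma=0$ elsewhere. They define a profile $w$, supported in
$[2,6r-1]$, with $-1\le\Delta w\le2$. Take the descent from
Lemma~\ref{peel}. Its digits up to the end of row $0$ lie in $[-2,2]$, so
they can be written digitwise as $x_1-x_2-y_1+y_2$ for four binary words.
By Lemma~\ref{parikh},
$$\bigl(\psi([x_1])-\psi([x_2])\bigr)
-\bigl(\psi([y_1])-\psi([y_2])\bigr)=V_{K-1}.$$
The entries of $V_{K-1}$ sum to $0$, so $[x_1]-[x_2]=[y_1]-[y_2]$. Thus
$V_{K-1}$ is the difference of the Parikh vectors of two factors of equal
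length. One of its entries is $\sigma(r)=2r$, so $B(k)\ge2r$.

For the upper bound, let $u={\bf T}[a..a'-1]$ and $v={\bf T}[b..b'-1]$
have the same length. Write $\overline n$ for the number obtained by
reading the canonical representation of $n$ in base $\beta$. The map
$n\mapsto\overline n$ is increasing, so
$\xi=\overline{a'}-\overline a+\overline b$ is non-negative and has a
finite greedy expansion. Its integer part is $\overline{b''}$ for some
$b''\in\Enn$. Add the digits of $\xi$ and $\overline a$, and subtract
those of $\overline{a'}$ and $\overline b$. This gives a null sequence
$d$ with values in $[-2,2]$, for which
$$V_0=\psi(b'')-\psi(b)-\psi(a')+\psi(a).$$
Put $e=b''-b'$. Summing the entries of $V_0$ gives $e=c(2)-d(1)$. By
Proposition~\ref{size}(a) with $\theta=3$, both $|e|$ and all the
$|c(n)|$ are at most $3k/8+O(1)$. For each letter $i$ we have
$$|v|_i-|u|_i=c(1-i)-t,\qquad\text{where } t=\psi_i(b'')-\psi_i(b'),$$
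and $t$ lies between $0$ and $e$.

Suppose first that $i>\log_2k$. By induction on $i$, every occurrence of
$i$ in $\bf T$ is the last letter of an occurrence of $\varphi^i(0)$.
This word has length $2^i$ and contains no other $i$. Hence
$|t|\le2^{-i}|e|+1=O(1)$, and the bound follows.

Now suppose that $i\le\log_2k$. If $c(1-i)$ and $e$ do not have opposite
signs, then $|c(1-i)-t|\le\max(|c(1-i)|,|e|)$, and again we are done.
Otherwise
$$|c(1-i)-t|\le|c(1-i)-e|\le|c(1-i)-c(2)|+2.$$
Proposition~\ref{smooth} gives
$c(n+j)-c(n)=j\,(c(n+1)-c(n))+O(j^2)$. Taking $j=\lceil\sqrt k\,\rceil$
shows that consecutive carries differ by $O(\sqrt k)$. So in this last
case $|c(1-i)-t|=O(\sqrt k\log k)$, which is at most $3k/8+O(1)$.
\end{proof}

\section{What remains open}

Our arguments leave the following questions unanswered.

\begin{itemize}
\item Is there an exact formula for $L(k)$? The construction in
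Lemma~\ref{tent} depends on $k \bmod 4$, but we have not determined the
term of order $k^2$.

\item Does the $k$'th root of the number of states of the adder converge?
By Theorem~\ref{states}, all its limit points lie in $[3,27]$.

\item Does $B(k)/k$ converge, and is the limit $1/3$? By
Theorem~\ref{balance}, all its limit points lie in $[1/3,3/8]$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck.
Lipschitz bounds for solutions of quasilinear parabolic equations in one
space variable. {\it J. Differential Equations} {\bf 246} (2009),
4268--4283.

\bibitem{Bernat} J. Bernat.
Computation of $L_\oplus$ for several cubic Pisot numbers.
{\it Discrete Math. Theor. Comput. Sci.} {\bf 9}:2 (2007), 175--194.

\bibitem{Brauer} A. Brauer.
On algebraic equations with all but one root in the interior of the unit
circle. {\it Math. Nachr.} {\bf 4} (1951), 250--257.

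\bibitem{BPT} K. B\v{r}inda, E. Pelantov\'a, and O. Turek.
Balances of $m$-bonacci words. {\it Fund. Inform.} {\bf 132} (2014),
33--61. arXiv:1301.3334.

\bibitem{BFGK} \v{C}. Burd\'{\i}k, C. Frougny, J.-P. Gazeau, and
R. Krejcar. Beta-integers as natural counting systems for quasicrystals.
{\it J. Phys. A} {\bf 31} (1998), 6449--6472.

\bibitem{CCDO} O. Carton, J.-M. Couvreur, M. Delacourt, and N. Ollinger.
Linear recurrence sequence automata and the addition of abstract
numeration systems. arXiv:2406.09868, 2024.

\bibitem{DR} D. Dhar and R. Ramaswamy.
Exactly solved model of self-organized critical phenomena.
{\it Phys. Rev. Lett.} {\bf 63} (1989), 1659--1662.

\bibitem{DJP} X. Droubay, J. Justin, and G. Pirillo.
Episturmian words and some constructions of de Luca and Rauzy.
{\it Theoret. Comput. Sci.} {\bf 255} (2001), 539--553.

\bibitem{Frougny} C. Frougny.
Representations of numbers and finite automata.
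{\it Math. Systems Theory} {\bf 25} (1992), 37--60.

\bibitem{FHPS} C. Frougny, P. Heller, E. Pelantov\'a, and M. Svobodov\'a.
$k$-block parallel addition versus $1$-block parallel addition in
non-standard numeration systems. arXiv:1312.4858, 2013.

\bibitem{FS} C. Frougny and B. Solomyak.
Finite beta-expansions. {\it Ergodic Theory Dynam. Systems} {\bf 12}
(1992), 713--723.

\bibitem{GMP} L. S. Guimond, Z. Mas\'akov\'a, and E. Pelantov\'a.
Arithmetics on beta-expansions. {\it Acta Arith.} {\bf 112} (2004),
23--40.

\bibitem{LR} T. Lindvall and L. C. G. Rogers.
Coupling of multidimensional diffusions by reflection.
{\it Ann. Probab.} {\bf 14} (1986), 860--872.

\bibitem{MRS} D. Moradi, N. Rampersad, and J. Shallit.
Complexity of linear subsequences of Fibonacci-automatic sequences.
arXiv:2603.21645, 2026.

\bibitem{MS} H. Mousavi and J. Shallit.
Mechanical proofs of properties of the Tribonacci word.
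arXiv:1407.5841, 2014.

\bibitem{Parry} W. Parry.
On the $\beta$-expansions of real numbers.
{\it Acta Math. Acad. Sci. Hungar.} {\bf 11} (1960), 401--416.

\bibitem{RSZ} G. Richomme, K. Saari, and L. Q. Zamboni.
Balance and Abelian complexity of the Tribonacci word.
{\it Adv. in Appl. Math.} {\bf 45} (2010), 212--231.

\end{thebibliography}

\end{document}
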